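\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}

\title{\textbf{Sharp bound on FWER for arbitrarily correlated normal distribution, and the exact range of convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the family wise error rate (FWER) of Bonferroni's procedure for $n$ correlated normal statistics. Under a common correlation $\rho$, Das and Bhandari showed that FWER is asymptotically convex in $\rho$, and deduced the bound $\alpha(1-\rho)$. We improve both statements. First, for large $n$, FWER has exactly two inflection points if $\alpha<2-\sqrt2$ and exactly one if $2-\sqrt2<\alpha<1$, and we locate them. Second, for \emph{every} correlation matrix with root mean square correlation $\rho$,
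\[
\FWER\le 1-\exp\Big\{-\alpha(1-\rho)-\frac{1+o(1)}{4\log^2 n}\Big\}.
\]
Both terms of the exponent, including the constant $1/4$, are best possible for each $\rho\in(0,1)$. This determines the asymptotically optimal correlation correction based on the root mean square correlation.
\end{abstract}

\section{Introduction}

Studies in genetics, imaging and other fields test thousands of hypotheses at once, and the test statistics are seldom independent. The classical safeguard is to control the family wise error rate (FWER), the chance of rejecting some true null hypothesis. Bonferroni's procedure and its refinement by Holm (1979) do so under any dependence, and the procedure of \v{S}id\'ak (1967) does so for two sided normal tests. All of them can be very conservative under correlation. Efron (2010) identified the root mean square (rms) correlation as the quantity governing the effect of correlation on summary statistics. The ``effective number of tests'' of Cheverud (2001) and Nyholt (2004) is a function of the same quantity, but was proposed without a proof of FWER control (see Halle et al., 2016).

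For equicorrelated normal statistics, Das and Bhandari (2021) showed that FWER is asymptotically convex in the correlation $\rho$ and obtained the bound $\alpha(1-\rho)$. Simulations by Das and Bhandari (2020) and Dey (2021) show that convexity can fail at moderate $n$. Dey and Bhandari (2023) proved that FWER tends to $0$ for each fixed $\rho>0$, and more generally when the correlations are bounded below by a positive constant. This limit does not determine the sign of the second derivative at any finite $n$.

Less is known for general correlation matrices. Dey (2021) gave finite sample bounds for nonnegative correlations; these tend to $\alpha$ when the correlations stay away from $1$. Datta and Dey (2026) treated weak dependence. Mulgund (2026b) proved that, among all correlation matrices, FWER is largest at the common correlation $-1/(n-1)$. This gives the limiting bound $1-e^{-\alpha}$, however strong the correlation is.

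In this work we first find where the equicorrelated FWER is convex and where it is concave, for all large $n$. We then show that the bound $\alpha(1-\rho)$ needs neither equicorrelation nor any condition on signs, once $\rho$ is read as the rms correlation. More precisely, we compute to second order the largest FWER compatible with a given rms correlation.

\section{Description of the problem}

We test $H_{0i}:X_i\sim N(0,1)$, $i=1,\dots,n$, each at size $\alpha_n$, by rejecting $H_{0i}$ when $X_i>c$. Thus $\alpha_n=\Pb(c)$, where $\phi$ and $\Phi$ are the $N(0,1)$ density and c.d.f.\ and $\Pb=1-\Phi$. Under the intersection null, $X\sim N_n(0,R)$, where $R=(\rho_{ij})$ is a correlation matrix, possibly singular. Let
\[
H(R)=1-\FWER(R)=P(X_i\le c\ \text{for all } i).
\]
When $\rho_{ij}=\rho\in[0,1]$ for all $i\ne j$, we write $H(\rho)$ and $\FWER(\rho)$. In general, define the rms correlation $\rho_R\ge0$ and the numbers $r_j,r>0$ by
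\[
\rho_R^2=\frac1{n(n-1)}\sum_{i\ne j}\rho_{ij}^2,\qquad
r_j^2=\frac1n\sum_{i=1}^n\rho_{ij}^2,\qquad
r^2=\frac1n\sum_{j=1}^n r_j^2=\rho_R^2+\frac{1-\rho_R^2}{n}.
\]
We always assume $n\alpha_n=\Theta(1)$, that is, $n\alpha_n$ is bounded away from $0$ and $\infty$. Mills' ratio $\Pb(y)/\phi(y)$ is decreasing and asymptotic to $1/y$, so
\begin{equation}\label{mills}
c^2\sim2\log n,\qquad \phi(c)\sim c\,\alpha_n,\qquad
\Pb(y)\le\alpha_n e^{-(y^2-c^2)/2}\quad(y\ge c).
\end{equation}
Throughout, $Z\sim N(0,1)$, and $\gamma$ denotes standard Gaussian measure.

\section{Main theorems}

For $\alpha\in(0,1)$ and $z=\alpha e^{-x}$, put
\[
q(x)=z^2e^{-z}(z^2-4z+2),\qquad h(t)=E\,q\big(t/2+\sqrt t\,Z\big)\quad(t\ge0).
\]

\begin{theorem}\label{shape}
Suppose $n\alpha_n\to\alpha\in(0,1)$. The following hold for all large $n$.
\begin{enumerate}
\item[(a)] If $\alpha<2-\sqrt2$, then $H''(\rho)$ has exactly two zeros $\rho_n^-<\rho_n^+$ in $[0,1)$. It is negative between them and positive outside $[\rho_n^-,\rho_n^+]$.
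\item[(b)] If $\alpha>2-\sqrt2$, then $H''(\rho)$ has exactly one zero $\rho_n^+$ in $[0,1)$. It is negative before $\rho_n^+$ and positive after it. If $\alpha=2-\sqrt2$, the same holds outside an initial interval of length $o(1/\log n)$.
\end{enumerate}
Moreover, with $t_\alpha$ the unique zero of $h$ in case (a),
\[
\rho_n^-\sim\frac{t_\alpha}{2\log n},\qquad 1-\rho_n^+\sim\frac1{4\log^2n}.
\]
\end{theorem}

\begin{theorem}\label{bound}
Suppose $n\alpha_n=\Theta(1)$.
\begin{enumerate}
\item[(a)] Uniformly over all $n\times n$ correlation matrices $R$,
\[
\FWER(R)\le1-\exp\Big\{-n\alpha_n(1-\rho_R)-\frac{1+o(1)}{4\log^2n}\Big\}.
\]
\item[(b)] For each fixed $\rho\in(0,1)$,
\[
\sup_{R:\,\rho_R=\rho}\FWER(R)=1-\exp\Big\{-n\alpha_n(1-\rho)-\frac{1+o(1)}{4\log^2n}\Big\}.
\]
\item[(c)] Let $L_n\to\infty$ and $N_R=\#\{j:r_j^2\le L_n r/\log n\}$. Uniformly in $R$,
\[
\FWER(R)\le1-e^{-\alpha_nN_R}+o(1).
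\]
\end{enumerate}
\end{theorem}

\noindent\underline{Note}:
\begin{enumerate}
\item Theorem \ref{shape} gives $H''<0$ on any compact subset of $(0,1)$ for large $n$, which contains the theorem of Das and Bhandari (2021). It also shows that their theorem cannot be made uniform in $\rho$: for large $n$, $H$ is never concave on all of $[0,1]$.
\item If all $r_j\ge\delta>0$, then $N_R=0$ for $L_n=\sqrt{\log n}$ and large $n$, so $\FWER\to0$. Thus Theorem \ref{bound}(c) contains the zero limit of Dey and Bhandari (2023).
\end{enumerate}

\begin{corollary}
Let $\bar\rho_R$ be the mean of $|\rho_{ij}|$ over $i\ne j$. Uniformly in $R$,
\[
\FWER(R)\le1-\exp\{-n\alpha_n(1-\sqrt{\bar\rho_R})\}+o(1).
\]
Equality holds, up to $o(1)$, if one block of the $X_i$ are identical and the distinct variables are independent.
\end{corollary}

\noindent\textbf{Proof}: Take $L_n=\sqrt{\log n}$. Each row counted by $N_R$ has mean absolute entry at most $r_j\le(\log n)^{-1/4}$. By symmetry of $R$, $\bar\rho_R\le(1-N_R/n)^2+o(1)$, and Theorem \ref{bound}(c) applies. A block of size $k$ gives $\sqrt{\bar\rho_R}=k/n+O(1/n)$ and $H=(1-\alpha_n)^{n-k+1}$. \hfill$\square$

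\subsection{\underline{Alternate forms of the derivatives of $H(\rho)$}}

Let $0\le\rho<1$, $s=\sqrt{1-\rho}$ and $Y=(c+\sqrt\rho\,Z)/s$. As in Das and Bhandari (2021), conditioning on the common factor gives $H(\rho)=E\,\Phi^n(Y)$. For smooth $f$ with bounded derivatives, Gaussian integration by parts gives
\[
\frac{d}{d\rho}E f(Y)=\frac1{2s^2}E\big[f''(Y)+Yf'(Y)\big],
\]
the derivative being one sided at $\rho=0$. For $f=\Phi^n$ we have $f''+yf'=g$, where $g=n(n-1)\Phi^{n-2}\phi^2$. With $y=c+x/c$, define
\[
w_n(x)=c^{-2}g(y),\qquad q_n(x)=c^{-4}\{g''(y)+yg'(y)+2g(y)\}.
\]
Two differentiations yield
\begin{equation}\label{der}
H'(\rho)=\frac{c^2}{2s^2}E\,w_n(\xi),\qquad
H''(\rho)=\frac{c^4}{4s^4}E\,q_n(\xi),\qquad
\xi\sim N\Big(\frac{c^2\rho}{s(1+s)},\frac{c^2\rho}{s^2}\Big),
\end{equation}
where $\xi=c(Y-c)$. For $\rho>0$, put $k=s/(1+s)$ and $\beta=s^2/(c^2\rho)$. Writing out the density of $\xi$,
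\[
H'(\rho)=\frac{c}{2s\sqrt{2\pi\rho}}\exp\Big\{-\frac{c^2(1-s)}{2(1+s)}\Big\}
\int w_n(x)e^{kx-\beta x^2/2}\,dx>0.
\]
Let $m_j=m_j(k,\beta)$ be the $j$th moment of the probability density proportional to the integrand. Since $dk/d\rho=-1/\{2s(1+s)^2\}$ and $d\beta/d\rho=-1/(c^2\rho^2)$, logarithmic differentiation gives
\begin{equation}\label{ratio}
\frac{2s^2H''(\rho)}{H'(\rho)}
=1-\frac{s(c^2+m_1)}{(1+s)^2}+\frac{s^2}{\rho}\Big(\frac{m_2}{c^2\rho}-1\Big).
\end{equation}

\section{Proof of the main theorems}

There are three steps. The lemmas are proved in the appendix.
\begin{itemize}
\item \textbf{Step 1:} We find the sign of $H''$ on three ranges of $\rho$, which proves Theorem \ref{shape}.
\item \textbf{Step 2:} We bound $H(R)$ from below by a change of covariance, which proves Theorem \ref{bound}(a) and (c).
\item \textbf{Step 3:} We construct matrices attaining the bound, which proves Theorem \ref{bound}(b).
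\end{itemize}

\subsection{\underline{Proof of step 1}}

By Lemma \ref{limits}, $w_n(x)\le Ce^{-2|x|}$ and $w_n$ has a positive pointwise limit. Hence there is a constant $C_1\ge1$ such that, for large $n$,
\[
|m_j(k,\beta)|\le C_1\qquad(j\le4,\ \ 0\le k\le\tfrac12,\ \ 0\le\beta\le1).
\]
The first partial derivatives of $m_1$ and $m_2$ are polynomials in $m_1,\dots,m_4$, so they are bounded as well. Fix $T>C_1$, with $T>t_\alpha$ if $\alpha<2-\sqrt2$ (Lemma \ref{zero} shows that $t_\alpha$ exists). Note that $\beta\le1$ whenever $\rho\ge T/c^2$.

\begin{itemize}
\item \textbf{Case 1:} $\rho=t/c^2$ with $0\le t\le T$.

This is the scale on which Gaussian maxima have mixed Gumbel limits (Mittal and Ylvisaker, 1975). The mean and variance of $\xi$ tend to $t/2$ and $t$, uniformly on $[0,T]$ and together with their derivatives in $t$. By Lemma \ref{limits}, $q_n\to q$ locally uniformly and $|q_n(x)|\le Ce^{4|x|}$. So \eqref{der} and dominated convergence give
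\[
4c^{-4}H''(t/c^2)\to h(t)\quad\text{uniformly on }[0,T].
\]
Differentiating the density of $\xi$ shows in the same way that the derivatives in $t$ converge uniformly on compact subsets of $(0,T]$.

Now apply Lemma \ref{zero}. If $\alpha<2-\sqrt2$, the only zero of $h$ is simple. Hence for large $n$, $H''$ has exactly one zero in this range, at $t=t_\alpha+o(1)$, where it passes from positive to negative. If $\alpha>2-\sqrt2$, then $H''<0$ throughout the range. If $\alpha=2-\sqrt2$, then for each $t_0>0$ and large $n$, $H''<0$ for $t_0\le t\le T$.

\item \textbf{Case 2:} $\rho\ge T/c^2$ and $s\ge2/c^2$.

The last term of \eqref{ratio} is nonpositive, since $m_2\le C_1<c^2\rho$. The function $s/(1+s)^2$ increases on $[0,1]$. So the right side of \eqref{ratio} is at most
\[
1-\frac{2(c^2-C_1)}{c^2(1+2/c^2)^2}\longrightarrow-1.
\]
Thus $H''<0$ on the whole range for large $n$.

\item \textbf{Case 3:} $s=\sigma/c^2$ with $0<\sigma\le2$.

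By the bounds on $m_1,m_2$ and their derivatives, the right side of \eqref{ratio} equals $1-\sigma+O(c^{-2})$, and its derivative in $\sigma$ equals $-1+O(c^{-2})$, uniformly. So it has exactly one zero $\sigma_n$, is positive for $\sigma<\sigma_n$ and negative for $\sigma>\sigma_n$, and $\sigma_n\to1$. Hence $1-\rho_n^+=\sigma_n^2/c^4$.
\end{itemize}
Since $c^2\sim2\log n$, Theorem \ref{shape} follows. \hfill$\square$

\subsection{\underline{Proof of step 2}}

Write $X_j=\langle v_j,G\rangle$, where $G\sim N_n(0,I)$ and the unit vectors $v_j$ have Gram matrix $R$. Put
\[
B=\frac1{nr}\sum_{i=1}^n v_iv_i^{T},\qquad b_j=v_j^{T}Bv_j=\frac{r_j^2}{r}.
\]
Then $B$ is positive semidefinite and $\operatorname{tr}B^2=1$. So its eigenvalues $\lambda_i$ lie in $[0,1]$, and
\begin{equation}\label{b}
0\le b_j\le1,\qquad \sum_{j=1}^n(1-b_j)=n(1-r)\le n(1-\rho_R).
\end{equation}
Fix $\theta,b_0\in(0,1)$. In each term $O(n^{-\delta})$ below, $\delta>0$ and the implied constant depend only on $\theta$, $b_0$ and the sequence $(\alpha_n)$.

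\medskip
\noindent\textbf{Claim 1.} For all $J\subset\{1,\dots,n\}$ and $0\le\varepsilon<1$,
\begin{equation}\label{key}
P(X_j\le c\ \text{for all } j\in J)\ge
\exp\Big\{-\alpha_n\sum_{j\in J}e^{-\theta\varepsilon c^2b_j/2}-\frac{\varepsilon^2}{4(1-\varepsilon)}\Big\}-O(n^{-\delta}).
\end{equation}

To prove this, split $G=\sqrt\theta\,G'+\sqrt{1-\theta}\,G''$, with $G',G''$ independent standard Gaussian vectors. Put
\[
t_j=\frac{c-\sqrt\theta\,\langle v_j,G'\rangle}{\sqrt{1-\theta}},\qquad
\Lambda=\Lambda(G')=\sum_{j\in J}\Pb(t_j).
\]
Then $X_j\le c$ if and only if $\langle v_j,G''\rangle\le t_j$. Let $A$ be the event that $\langle v_j,G'\rangle\le\theta^{-1/4}c$ for all $j$. By \eqref{mills} and the union bound, $P(A^c)=O(n^{-\delta})$. On $A$, every $t_j$ is at least $c(1-\theta^{1/4})/\sqrt{1-\theta}$. Apply Lemma \ref{product} conditionally on $G'$. For a deterministic $\eta=O(n^{-\delta})$, the left side of \eqref{key} is then at least
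\[
E\big[1_Ae^{-(1+\eta)\Lambda}\big]\ge Ee^{-\Lambda}-\eta-P(A^c).
\]
Here we used $e^{-\Lambda}-e^{-(1+\eta)\Lambda}\le\eta\Lambda e^{-\Lambda}\le\eta$.

Next change the law of $G'$ to $\nu=N_n(0,I-\varepsilon B)$. Jensen's inequality gives the Gibbs variational bound
\[
Ee^{-\Lambda}=E_\nu\exp\Big\{-\Lambda-\log\frac{d\nu}{d\gamma}\Big\}
\ge\exp\Big\{-E_\nu\Lambda-E_\nu\log\frac{d\nu}{d\gamma}\Big\}.
\]
Since $\sum\lambda_i^2=1$,
\[
E_\nu\log\frac{d\nu}{d\gamma}
=\frac12\sum_i\{-\varepsilon\lambda_i-\log(1-\varepsilon\lambda_i)\}
\le\frac{\varepsilon^2}{4(1-\varepsilon)}.
\]
When $G'\sim\nu$, the variable $X_j$ is centered normal with variance $1-\theta\varepsilon b_j$. So by \eqref{mills},
\[
E_\nu\Lambda=\sum_{j\in J}\Pb\Big(\frac{c}{\sqrt{1-\theta\varepsilon b_j}}\Big)
\le\alpha_n\sum_{j\in J}e^{-\theta\varepsilon c^2b_j/2}.
\]
This proves Claim 1.

\medskip
\noindent\textbf{Claim 2.} The event $F=\{X_j>c\text{ for some }j\text{ with }b_j>b_0\}$ has probability $O(n^{-\delta})$.

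\medskip
Regard $F$ as a set of values of $G$, and let $\nu'=N_n(0,(I+B/2)^{-1})$. Since $(1+\lambda/2)^{-1}\le1-\lambda/3$ on $[0,1]$, the variance of $X_j$ under $\nu'$ is at most $1-b_j/3$. By \eqref{mills}, $\nu'(F)\le n\alpha_ne^{-b_0c^2/6}$. Also
\[
\int\frac{d\gamma}{d\nu'}\,d\gamma=\prod_i(1-\lambda_i^2/4)^{-1/2}\le(3/4)^{-1/2}.
\]
The Cauchy--Schwarz inequality now gives $\gamma(F)^2\le(2/\sqrt3)\,\nu'(F)$. This proves Claim 2.

\medskip
For part (a), fix $\tau>1$ and take
\[
b_0=1-1/\tau,\qquad J=\{j:b_j\le b_0\},\qquad \varepsilon=\frac{2\tau}{\theta c^2}.
\]
For $0\le b\le b_0$ we have $-\log(1-b)\le b/(1-b)\le\tau b$, that is, $e^{-\tau b}\le1-b$. So by \eqref{b}, the sum in \eqref{key} is at most $n(1-\rho_R)$. Subtracting $P(F)$ from \eqref{key},
\[
H(R)\ge\exp\Big\{-n\alpha_n(1-\rho_R)-\frac{\tau^2}{\theta^2c^4(1-\varepsilon)}\Big\}-O(n^{-\delta}).
\]
The exponent is bounded, so we may take logarithms to obtain
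\[
\limsup_{n\to\infty}\ c^4\sup_R\big\{-\log H(R)-n\alpha_n(1-\rho_R)\big\}\le\tau^2/\theta^2.
\]
Let $\tau\downarrow1$ and $\theta\uparrow1$. As $c^4\sim4\log^2n$, this is part (a).

For part (c), use \eqref{key} with $J=\{1,\dots,n\}$, $\theta=1/2$ and $\varepsilon=L_n^{-1/2}\to0$. An index counted by $N_R$ contributes at most $1$ to the sum. Any other index has $b_j>L_n/\log n$ and contributes at most $\exp\{-\sqrt{L_n}\,c^2/(4\log n)\}=o(1)$. This gives part (c). \hfill$\square$

\subsection{\underline{Proof of step 3}}

For even $m<n$ and $u\in(0,1)$, let $R(m,u)$ be the correlation matrix of
\[
X_j=\ell_jW+\sqrt{1-\ell_j^2}\,Z_j,\qquad W,Z_1,\dots,Z_n\ \text{i.i.d. }N(0,1),
\]
where $m/2$ of the $\ell_j$ equal $\sqrt u$, another $m/2$ equal $-\sqrt u$, and the rest equal $1$. Then $n(n-1)\rho_R^2=(n-m+mu)^2-(n-m+mu^2)$. Hence
\begin{equation}\label{rms}
\rho_R=1-\frac mn(1-u)+O(1/n)
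\end{equation}
as long as the main term is bounded away from $0$. We also use the identity of Plackett (1954): if $(U,V)$ is standard bivariate normal with correlation $a\in(-1,1)$, then
\begin{equation}\label{plackett}
P(U>c,V>c)=\alpha_n^2+\int_0^a\psi(z)\,dz,\qquad
\psi(z)=\frac{e^{-c^2/(1+z)}}{2\pi\sqrt{1-z^2}}.
\end{equation}

Fix $\rho\in(0,1)$. Put $x_n=n\alpha_n(1-\rho)$ and $u_0=2/(x_nc^4)$. Let $m$ be an even integer nearest to $n(1-\rho)/(1-u_0)$. By \eqref{rms} and the intermediate value theorem, there is $u=u_0+O(1/n)$ such that $R=R(m,u)$ has $\rho_R=\rho$ exactly. Moreover,
\[
\mu:=m\alpha_n=x_n+(2+o(1))c^{-4}.
\]
Keep only the $m$ variables with $\ell_j\ne1$. They are independent given $W$, so $H(R)\le Ee^{-\Lambda}$, where now
\[
\Lambda=\frac m2\Big\{\Pb\Big(\frac{c-\sqrt u\,W}{\sqrt{1-u}}\Big)+\Pb\Big(\frac{c+\sqrt u\,W}{\sqrt{1-u}}\Big)\Big\},\qquad E\Lambda=\mu.
\]
Since $uc^2\to0$, we have $\psi'(z)\sim c^2\phi(c)^2$ uniformly for $|z|\le u$. By \eqref{plackett} and \eqref{mills},
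\[
\operatorname{Var}\Lambda=\frac{m^2}2\int_0^u\{\psi(z)-\psi(-z)\}\,dz
\sim\frac{\mu^2c^4u^2}{2}\sim\frac2{c^4}.
\]
Differentiation shows that $\Lambda$ increases with $|W|$. Therefore
\[
\Lambda\ge\Lambda_0:=m\Pb\big(c/\sqrt{1-u}\big)=\mu-o(1).
\]
Taylor's theorem at $\mu$ gives
\[
Ee^{-\Lambda}\le e^{-\mu}+\tfrac12e^{-\Lambda_0}\operatorname{Var}\Lambda
=e^{-\mu}\{1+(1+o(1))c^{-4}\}.
\]
Thus $-\log H(R)\ge x_n+(1+o(1))c^{-4}$. Together with part (a), this proves part (b). \hfill$\square$

\section{Conclusion}

For Bonferroni's procedure, the bound of Das and Bhandari (2021) holds for arbitrary correlation with no error term at all, except in a window near $\rho_R=1$ whose order we can identify.

\begin{theorem}
Let $\alpha_n=\alpha/n$ with $\alpha\in(0,1)$. For all large $n$,
\[
\FWER(R)\le\alpha(1-\rho_R)\quad\text{for every $R$ with }\ \alpha(1-\rho_R)\ge\frac1{\log n}.
\]
This becomes false if $1/\log n$ is replaced by $1/(5\log n)$.
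\end{theorem}

\noindent\textbf{Proof}: Let $x=\alpha(1-\rho_R)\ge1/\log n$. For large $n$, Theorem \ref{bound}(a) gives $\FWER(R)\le1-e^{-x-x^2/2}\le x$.

For the last statement take $R(m,u)$ with $u=c^{-2}$ and $\mu=m\alpha_n\sim1/(2c^2)$. By \eqref{rms}, $x=\mu(1-u)+O(1/n)\sim1/(4\log n)$. By \eqref{plackett}, any two of the $m$ variables with $\ell_j\ne1$ both exceed $c$ with probability at most $(e+o(1))\alpha_n^2$. The second Bonferroni inequality gives $\FWER\ge\mu-(e+o(1))\mu^2/2$. Hence
\[
\FWER-x\ge\big(\tfrac12-\tfrac e8+o(1)\big)c^{-4}>0.
\]
This completes the proof. \hfill$\square$

\medskip
Theorem \ref{bound}(a) remains valid when some hypotheses are false because their means are shifted, since a false rejection then requires a centered statistic to exceed $c$. It also covers two sided tests of size $\alpha_n$. To see this, apply it with size $\alpha_n/2$ to the vector $(X,-X)$, whose rms correlation is at least $\rho_R$.

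These results give a correlation correction. Suppose $\rho_R$ is known and bounded away from $1$, and test each hypothesis at size
\[
\alpha_n=1-(1-\alpha)^{1/M},\qquad M=n-(n-1)\rho_R.
\]
Then $n\alpha_n(1-\rho_R)\to-\log(1-\alpha)$, so $\FWER\le\alpha+o(1)$ by Theorem \ref{bound}(a). By part (b), for each fixed $\rho_R\in(0,1)$ this fails for some $R$ if $M$ is reduced by a constant factor. The Cheverud--Nyholt number equals $n-(n-1)\rho_R^2\ge M$. It is therefore asymptotically valid in this setting, but larger than necessary.

All these statements are for large $n$. We have not made the required size of $n$ explicit.

\section{Appendix}

The first lemma is a one sided substitute for \v{S}id\'ak's inequality. It belongs to the circle of ideas around the centered Gaussian correlation inequality of Nakamura and Tsuji (2025). Centering a half-line by an exponential tilt, and the function $\kappa$ below, appear in Mulgund (2026a). A closely related tilted correlation inequality is given in arXiv:2612.29273. We claim no priority for the lemma and give a direct proof. It uses the theorem of Pr\'ekopa (1973) that marginals of log-concave functions are log-concave.

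\begin{lemma}\label{product}
There is an absolute constant $C$ such that, for every centered Gaussian vector $(Y_j)$ with unit variances and all thresholds $t_j\ge t_0\ge2$,
\[
P(Y_j\le t_j\ \text{for all } j)\ge\exp\Big\{-(1+Ce^{-t_0^2/4})\sum_j\Pb(t_j)\Big\}.
\]
\end{lemma}

\noindent\textbf{Proof}: For a closed convex set $K\subset\mathbb R^d$ with $0$ in its interior, put
\[
\mathcal I(K)=\min_{a\in\mathbb R^d}\int_Ke^{\langle a,x\rangle}\,d\gamma(x).
\]
The integral tends to infinity with $|a|$, so the minimum is attained. At a minimizer, the measure $1_Ke^{\langle a,x\rangle}d\gamma$ has mean zero. Clearly $0<\mathcal I(K)\le\gamma(K)$ and $\mathcal I(\mathbb R^d)=1$.

For $t>0$, let $\kappa(t)=\mathcal I((-\infty,t])=\min_ae^{a^2/2}\Phi(t-a)$. The minimizer $a_t$ is unique and smooth in $t$, by strict convexity and the implicit function theorem. It satisfies
\[
a_t=\frac{\phi(t-a_t)}{\Phi(t-a_t)}=(\log\kappa)'(t).
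\]
For a unit vector $v$, put $K_t=K\cap\{x:\langle v,x\rangle\le t\}$. We show that
\begin{equation}\label{cut}
\mathcal I(K_t)\ge\kappa(t)\,\mathcal I(K)\qquad(t>0).
\end{equation}
By Pr\'ekopa's theorem,
\[
F_a(t):=\log\int_{K_t}e^{\langle a,x\rangle}d\gamma=\log\int_{-\infty}^tp_a(y)\phi(y)\,dy
\]
with $p_a$ log-concave, and $F_a$ is concave. So $V(t)=\log\mathcal I(K_t)=\min_aF_a(t)$ is concave, hence locally Lipschitz, on $(0,\infty)$. Let $V$ be differentiable at $t$, and let $a$ be a minimizer there. Then
\[
V'(t)\le F_a'(t+)\le F_a'(t-)=f(t-),
\]
where $f=e^{-F_a(t)}p_a\phi$ is a probability density on $(-\infty,t)$ with mean zero.

The function $f_*(y)=\phi(y-a_t)/\Phi(t-a_t)$ is another such density, and $f/f_*$ is log-concave. Suppose $f(t-)>f_*(t)=a_t$. Then $\{f>f_*\}$ is an interval with right endpoint $t$. Its left endpoint $y_0$ is finite, because both densities have mass one. Hence $\int_{-\infty}^t(y-y_0)(f-f_*)\,dy>0$, which contradicts the equality of masses and means.

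So $V'\le(\log\kappa)'$ almost everywhere. As $\kappa\le1$, integration gives $\mathcal I(K_t)\ge\kappa(t)\mathcal I(K_T)$ for $T>t$. The minimizers for $K_T$ stay bounded as $T\to\infty$, because these sets contain a common ball about $0$ and $\mathcal I(K_T)\le1$. Fatou's lemma along a convergent subsequence of minimizers gives $\lim_{T\to\infty}\mathcal I(K_T)\ge\mathcal I(K)$. This proves \eqref{cut}. Adding one half-space at a time, we get
\[
P(Y_j\le t_j\ \text{for all } j)\ge\prod_j\kappa(t_j).
\]

It remains to estimate $\kappa(t)$ for $t\ge2$. The increasing function $y+\phi(y)/\Phi(y)$ equals $t$ at $y=t-a_t$ and is less than $2$ at $y=1$. So $t-a_t>1$, whence $a_t<1$ and $a_t\le2\phi(t-1)$. Since $\phi(y)/\Pb(y)\le y+1$ for $y\ge1$,
\[
-\log\kappa(t)\le-\log\Phi(t-a_t)\le\frac{\Pb(t-a_t)}{\Phi(t-a_t)}
\le\frac{e^{(t+1)a_t}}{\Phi(t-1)}\,\Pb(t)\le(1+Ce^{-t^2/4})\Pb(t).
\]
This proves the lemma. \hfill$\square$

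\begin{lemma}\label{limits}
Suppose $n\alpha_n\to\alpha\in(0,1)$, and let $z=\alpha e^{-x}$. Then $w_n(x)\to w(x):=z^2e^{-z}$ and $q_n(x)\to q(x)$ locally uniformly. For large $n$ and all $x$,
\[
w_n(x)\le Ce^{-2|x|},\qquad |q_n(x)|\le Ce^{4|x|}.
\]
\end{lemma}

\noindent\textbf{Proof}: Direct differentiation gives
\[
g''+yg'+2g=n(n-1)\phi^2\big\{(n-2)(n-3)\phi^2\Phi^{n-4}-4(n-2)y\phi\,\Phi^{n-3}+2y^2\Phi^{n-2}\big\}.
\]
At $y=c+x/c$ we have $n\phi(y)/c=\{n\phi(c)/c\}e^{-x-x^2/(2c^2)}$. By \eqref{mills}, this is at most $Ce^{-x}$ and tends to $z$ locally uniformly. Likewise $n\Pb(y)\to z$, so $\Phi(y)^{n-j}\to e^{-z}$ for fixed $j$. Also $y/c\to1$ and $|y|/c\le1+|x|$. These facts give both limits, the bound on $q_n$, and the bound $w_n(x)\le Ce^{-2x}$ for all $x$.

For the left tail, choose $x_0<0$ with $\log w(x_0+1)-\log w(x_0)>2$. The same inequality holds for $w_n$ when $n$ is large. Since $\Phi$ and $\phi$ are log-concave, so is $w_n$. Hence $w_n(x)\le w_n(x_0)e^{2(x-x_0)}$ for $x\le x_0$. \hfill$\square$

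\begin{lemma}\label{zero}
If $0<\alpha<2-\sqrt2$, then $h$ has exactly one zero $t_\alpha$. This zero is positive and simple, with $h>0$ before it and $h<0$ after it. If $2-\sqrt2\le\alpha<1$, then $h(t)<0$ for all $t>0$, and $h(0)<0$ unless $\alpha=2-\sqrt2$.
\end{lemma}

\noindent\textbf{Proof}: Let $z_1=2-\sqrt2$ and $z_2=2+\sqrt2$. Then $h(0)=\alpha^2e^{-\alpha}(\alpha-z_1)(\alpha-z_2)$, which has the sign of $z_1-\alpha$. Put
\[
f(z)=z^{3/2}e^{-z}(z-z_1)(z-z_2),\qquad S(x)=f(\alpha e^x)+f(\alpha e^{-x}).
\]
Writing out the $N(t/2,t)$ density, we find for $t>0$ that
\[
h(t)=\sqrt{\frac{\alpha}{2\pi t}}\,e^{-t/8}L(1/t),\qquad
L(\beta)=\int_0^\infty S(x)e^{-\beta x^2/2}\,dx.
\]
Here $L(0)=\Gamma(\frac72)-4\Gamma(\frac52)+2\Gamma(\frac32)=-\frac14\Gamma(\frac32)<0$. So $h(t)<0$ for large $t$.

We now count the sign changes of $S$. Let $x_1=\log(\alpha/z_1)$ and $x_2=\log(z_2/\alpha)$, so that $|x_1|<x_2$. On $(0,|x_1|)$ both terms of $S$ have the sign of $-x_1$. On $(x_2,\infty)$ both are positive. On $(|x_1|,x_2)$ we have $f(\alpha e^x)<0<f(\alpha e^{-x})$, so $S$ has the sign of $-D$, where
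\[
D(x)=\log\frac{-f(\alpha e^x)}{f(\alpha e^{-x})}=D_1(x)+D_2(x),
\]
\[
D_1(x)=5x-2\alpha\sinh x+\log\frac{\sinh\frac{x_2-x}2}{\sinh\frac{x_2+x}2},\qquad
D_2(x)=\log\frac{\sinh\frac{x+x_1}2}{\sinh\frac{x-x_1}2}.
\]
Since $(\log\sinh)''=-1/\sinh^2$, the function $D_1$ is strictly concave on $[0,x_2)$. Also $D_1(0)=0$.

Suppose $\alpha<z_1$, so that $x_1<0$. Then $D_2$ is concave too, so $\{D>0\}$ is an interval and $S$ changes sign at most twice. By Laguerre's rule of signs (P\'olya and Szeg\H{o}, 1976, Part V), the number of zeros of a Laplace transform, counted with multiplicity, is at most the number of sign changes of the function transformed. Applied in the variable $x^2/2$, it shows that $h$ has at most two zeros in $(0,\infty)$. Their number is odd, because $h(0)>0$ and $h(t)<0$ for large $t$. So there is exactly one, and it is simple.

Suppose $\alpha\ge z_1$, so that $x_1\ge0$. Then $D_2$ is nonnegative and nonincreasing, so $D(x)/x$ is strictly decreasing. Hence there is $x_*$ with $S\le0$ on $(0,x_*)$ and $S\ge0$ on $(x_*,\infty)$. It follows that $L(\beta)\le e^{-\beta x_*^2/2}L(0)<0$ for every $\beta>0$. \hfill$\square$

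\section{Comparison with simulation results}

No new simulation was run, and no proof above relies on one. Table \ref{tab} lists the slopes of FWER between consecutive values of $\rho$, computed from the estimates for $n=10000$ in the arXiv version of Das and Bhandari (2021). For $\alpha=0.01$ and $0.05$ the slopes first fall and then rise. For $\alpha=0.7>2-\sqrt2$ they rise throughout. Both patterns agree with Theorem \ref{shape}. The grid is too coarse to show the concave piece near $\rho=1$.

\begin{table}[h]
\centering
\begin{tabular}{|c|ccccc|}
\hline
$\alpha$ & $[0,0.1]$ & $[0.1,0.3]$ & $[0.3,0.5]$ & $[0.5,0.7]$ & $[0.7,0.9]$\\
\hline
0.01 & $-0.002$ & $-0.016$ & $-0.017$ & $-0.012$ & $-0.005$\\
0.05 & $-0.049$ & $-0.092$ & $-0.068$ & $-0.040$ & $-0.016$\\
0.7 & $-1.620$ & $-0.890$ & $-0.473$ & $-0.237$ & $-0.100$\\
\hline
\end{tabular}
\caption{Slopes of the estimated FWER over intervals of $\rho$}
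\label{tab}
\end{table}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Cheverud, J. M. (2001). A simple correction for multiple comparisons in interval mapping genome scans. \emph{Heredity} 87, 52--58.
\item \emph{Convex-order minorants and Gaussian correlation inequalities} (2026). arXiv:2612.29273.
\item Das, N. and Bhandari, S. K. (2020). Observation on F.W.E.R. and F.D.R. for correlated normal. arXiv:2008.08366.
\item Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal. \emph{Statist. Probab. Lett.} 168, 108943. arXiv:1908.02193.
\item Datta, S. and Dey, M. (2026). Some asymptotic results on multiple testing under weak dependence. arXiv:2602.21359.
\item Dey, M. (2021). Behaviour of FWER in normal distributions. arXiv:2107.00146.
\item Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} 193, 109700. arXiv:2110.05070.
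\item Efron, B. (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. \emph{J. Amer. Statist. Assoc.} 105, 1042--1055.
\item Halle, K. K. et al. (2016). Efficient and powerful familywise error control in genome-wide association studies using generalized linear models. arXiv:1603.05938.
\item Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scand. J. Statist.} 6, 65--70.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\item Mulgund, A. (2026a). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
\item Mulgund, A. (2026b). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.
\item Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint.
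\item Nyholt, D. R. (2004). A simple correction for multiple testing for single-nucleotide polymorphisms in linkage disequilibrium with each other. \emph{Amer. J. Hum. Genet.} 74, 765--769.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item P\'olya, G. and Szeg\H{o}, G. (1976). \emph{Problems and Theorems in Analysis II}. Springer.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\end{list}

\end{document}
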